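# Sparse Differences Generically Identify Dense Directed Networks in the Lyapunov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain networks are believed to be dense, and their differences between populations sparse. We place this assumption on the directed connections of a linear stochastic network with $p$ nodes, observed only through its stationary distribution. One covariance matrix leaves $p(p-1)/2$ parameters undetermined. Suppose the noise covariance is known, and two networks are known to differ in between $1$ and $p-2$ entries, at unknown locations. We prove that, for a generic baseline, the two covariances determine the difference and both dense networks. This fails at $p-1$ changed edges. With a third population and a mild condition on the changes, generic identification up to time scale holds with unknown noise.

For known noise, we also show that a linear program recovers both networks with order $p/\log p$ changed edges. This holds with high probability under an explicit random baseline, for a well-conditioned dense covariance and a change of small operator norm. Polynomially many samples then suffice if the change has bounded Frobenius norm. In contrast, a well-conditioned baseline of bounded norm needs exponentially many samples when the change has bounded rank. For fixed $p$ we give asymptotic confidence intervals for the directed edge differences.

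## 1 Introduction

Resting-state imaging records the spontaneous activity of brain regions. Comparing its covariance between patients and controls is a common way to look for the connections that a disease alters. The difficulty is that cortical networks are dense [1], so the usual sparsity assumption on each network is doubtful.

Belilovsky, Varoquaux and Blaschko [2] proposed to put the sparsity on the difference. Their argument is anatomical: the wiring of two populations should be nearly the same. They therefore test for a sparse difference between two Gaussian graphical models (GGMs), that is, between two precision matrices.

Wiring is directed, however, and a precision matrix is not. The simplest model connecting the two is a linear network driven by noise [3, 4], whose covariance solves a Lyapunov equation. In this model a dense network cannot be recovered from its covariance, whatever the sample size. We also show that one altered connection generically changes every entry of the precision matrix. It is thus unclear whether a sparse change in dense wiring can be located at all.

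We show that it can, and that locating it reveals the rest of the network. The dense baseline can be eliminated exactly from the two Lyapunov equations. What remains is a system of $p$ linear equations for the difference, with coefficients computed from the two covariances. This gives four results.

- **Identifiability.** With known noise and between $1$ and $p-2$ changes, both networks are generically identified among pairs with at most $p-2$ changes. The threshold is exact (Theorem 1). With three populations the common noise covariance may be unknown, under a mild condition on the supports and up to a time scale (Theorem 2).
- **Computation.** A fused $\ell_1$ penalty, with no penalty on either network, comes within a logarithmic factor of the threshold. This is proved for a random baseline, under conditions on the covariance and on the size of the change (Theorem 3).
- **Sample size.** For well-conditioned covariances, recovering the baseline from polynomially many samples requires a change of high rank or a network of large norm (Proposition 1).
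- **Significance.** For fixed $p$, in the setting of Theorem 1, the directed edge differences have asymptotically normal estimates with a closed-form covariance (Proposition 2).

Section 2 reviews earlier work. Section 3 derives the $p$ equations and states the results, and Section 4 works through an example. The proofs are in the appendices.

## 2 Background and Related Work

**Differences of Gaussian graphical models.** Sparse precision differences are estimated directly in [5]. Tests and confidence intervals are developed in [2, 6, 7]. Directed differences are studied in [8] for acyclic structural equation models. In two-sample regression, Gao and Wang [9] remove a dense common coefficient vector by projection. Our elimination step follows the same principle.

**Lyapunov models.** Consider the process
$$dX_t=-AX_t\,dt+(2C)^{1/2}dW_t,$$
where $C\succ0$ and $A_{ij}$ encodes the influence of node $j$ on node $i$. The matrix $A$ is *stable* if its eigenvalues $a_i$ have positive real parts. The stationary law is then $N(0,\Sigma)$, where
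$$L_A(\Sigma):=A\Sigma+\Sigma A^T=2C. \tag{1}$$
On symmetric matrices, $\det L_A=\prod_{i\le j}(a_i+a_j)$. Conversely, (1) with $\Sigma\succ0$ forces $A$ to be stable. The networks with covariance $\Sigma$ therefore form the affine space
$$\mathcal A(\Sigma)=\{(C+Q)\Sigma^{-1}:Q^T=-Q\},$$
of dimension $p(p-1)/2$.

Earlier work removes this ambiguity by restricting the graph [10, 11, 12], by using time lags [4], or by using non-Gaussian cumulants [13]. Known interventions are used in [14, 15]. The closest result is that of Salehkaleybar [16], who obtains generic identification from one intervention per strongly connected component, with known targets and further nondegeneracy hypotheses. Here the graph may be complete, only covariances are used, and the locations and sizes of the changes are unknown.

**Borrowed tools.** Joint diagonalization of two covariances is familiar in electroencephalography as common spatial patterns [17]. Lemma 2 is a variant of a lemma of Helton, Rosenthal and Wang [18]. The $\ell_1/\ell_2$ isometry argument for quadratic measurements comes from [19, 20]. The eigenvalue decay in Proposition 1 uses the method of [21, 22].

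## 3 Directed Difference Estimation

Let $p\ge3$. Population $g\in\{1,2\}$ has a stable network $A_g$ and covariance $\Sigma_g$, with a common noise matrix $C$. Except in Theorem 2, $C$ is known, as in [11]. Put $\Delta=A_2-A_1$. We observe $n_1\ge n_2$ independent samples from the two stationary laws, with empirical second moment matrices $\hat\Sigma_g$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. The matrices supported on a set $S$ form the space $\mathbb R^S$. *Generic* means outside the zero set of a nonzero polynomial.

Choose $V$ with
$$V^T\Sigma_1V=I,\qquad V^T\Sigma_2V=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p).$$
Let $U=V^{-T}$, and let $v_k,u_k$ be the columns of $V,U$. Define
$$(\Phi E)_k=v_k^TEu_k,\qquad y_k=(\lambda_k^{-1}-1)\,v_k^TCv_k,\qquad \gamma=\min_{k\ne l}|\lambda_k-\lambda_l|.$$

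**Lemma 1 (Elimination).** *Given $E$ and symmetric $F_1,F_2$, consider the equations $L_B(\Sigma_1)=F_1$ and $L_{B+E}(\Sigma_2)=F_2$ in the unknown $B$. Put $\tilde B=V^TBU$, $\tilde E=V^TEU$ and $\tilde F_g=V^TF_gV$. A solution exists only if*
$$2(\Phi E)_k=\tilde F_{2,kk}/\lambda_k-\tilde F_{1,kk}\quad\text{for all }k. \tag{2}$$
*If $\gamma>0$, this condition is sufficient, and the unique solution is*
$$\tilde B_{kk}=\tfrac12\tilde F_{1,kk},\qquad \tilde B_{kl}=\frac{\tilde F_{2,kl}-\lambda_k\tilde F_{1,kl}-\lambda_l\tilde E_{kl}-\lambda_k\tilde E_{lk}}{\lambda_l-\lambda_k}\quad(k\neq l). \tag{3}$$

*Proof.* Since $\Sigma_1=UU^T$ and $\Sigma_2=U\Lambda U^T$, the equations read
$$\tilde B+\tilde B^T=\tilde F_1,\qquad(\tilde B+\tilde E)\Lambda+\Lambda(\tilde B+\tilde E)^T=\tilde F_2.$$
Position $(k,k)$ gives two equations for $\tilde B_{kk}$, which agree exactly when (2) holds. Position $(k,l)$ gives two equations for $(\tilde B_{kl},\tilde B_{lk})$, with determinant $\lambda_k-\lambda_l$. Solving them gives (3). ∎

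Taking $F_1=F_2=2C$ yields
$$y=\Phi\Delta. \tag{4}$$
Both $y$ and $\Phi$ can be computed from $\Sigma_1,\Sigma_2,C$. Once $\Delta$ is found, (3) returns the baseline if $\gamma>0$. Equation (4) looks like compressed sensing, but $\Phi$ is not chosen by the analyst and depends on $\Delta$. The main work is to handle this dependence.

### 3.1 The Identifiability Threshold

Call $(A_1',A_2')$ an *explanation* if $L_{A_g'}(\Sigma_g)=2C$ for $g=1,2$.

**Theorem 1.** *Fix any $C\succ0$ and any $\Delta\ne0$. The following hold for generic $A_1$ such that $A_1$ and $A_2=A_1+\Delta$ are stable.*

*(a) If $\|\Delta\|_0\le p-2$, then $(A_1,A_2)$ is the only explanation with $\|A_2'-A_1'\|_0\le p-2$.*

*(b) If $\Delta$ has zero diagonal and $\|\Delta\|_0\ge p-1$, then for every set $S'$ of $p-1$ off-diagonal positions there is an explanation with $0\neq A_2'-A_1'\in\mathbb R^{S'}$.*

*(c) Every entry of $\Sigma_2^{-1}-\Sigma_1^{-1}$ is nonzero.*

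The theorem covers every difference, and only the baseline has to be generic. One changed edge is enough to identify all $p^2$ connections. At $p-1$ changed edges, every proposed list of $p-1$ edges fits the two distributions exactly.

If $C$ is unknown, two populations cannot suffice. When $\gamma>0$, perturbing the off-diagonal entries of $V^TCV$ leaves (4) unchanged and gives a different baseline. A third population resolves this.

**Theorem 2.** *Let three stable networks share an unknown $C\succ0$, and let $\Delta_g=A_g-A_1$ have support $S_g$ for $g=2,3$. Suppose that $|S_2|+|S_3|\le p-2$, and that some position in $S_2$ and some position in $S_3$ share neither a row nor a column. The following holds for almost every choice of $A_1$, $C$ and the nonzero entries of $\Delta_2,\Delta_3$. If $(A_1',A_2',A_3',C')$ has the same three covariances and*
$$\|A_2'-A_1'\|_0+\|A_3'-A_1'\|_0\le p-2,$$
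*then it equals $t(A_1,A_2,A_3,C)$ for some $t>0$.*

*If instead $|S_2|+|S_3|\ge p+2$, identification up to scale fails even when the supports are known.*

The factor $t$ is the unit of time, which no stationary distribution can reveal.

### 3.2 Recovery with a Fused Penalty

We now assume that only edges change, so that $\Delta$ has zero diagonal. With exact covariances we solve the linear program
$$\min_{B_1,B_2}\|B_2-B_1\|_1\quad\text{s.t.}\quad \operatorname{diag}(B_2-B_1)=0,\quad L_{B_g}(\Sigma_g)=2C. \tag{5}$$
With samples we solve the convex program
$$\min_{B_1,B_2}\|B_2-B_1\|_1\quad\text{s.t.}\quad \operatorname{diag}(B_2-B_1)=0,\quad\|B_g\|\le R,\quad\|L_{B_g}(\hat\Sigma_g)-2C\|\le2R\varepsilon. \tag{6}$$

Density helps here. Call $\Sigma$ *$(m,\alpha)$-dense* if
$$\|\Sigma_{T^c,T}\,x\|\ge\alpha\|x\|\quad\text{for all node sets }|T|\le m\text{ and all }x.$$
In words, every combination of a few regions is correlated with the remaining regions.

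For an example, take $\Sigma=3I+W/\sqrt p$, where $W$ is symmetric with independent standard normal entries on and above the diagonal. By the Gaussian singular value bound [23], a fixed $T$ of size $\lfloor p/100\rfloor$ fails with $\alpha=1/2$ with probability at most $e^{-0.07p}$. There are at most $e^{0.06p}$ such sets. So $\Sigma$ is $(p/100,1/2)$-dense with probability tending to one.

We fix the control covariance and draw the unidentified part of the baseline at random. Let $\pi_\Sigma$ be the probability measure on $\mathcal A(\Sigma)$ with density
$$\pi_\Sigma(dA)\ \propto\ \frac{dA}{\det L_A}. \tag{7}$$
Lemma 3 shows that it can be normalized. It has full support and does not depend on $\Delta$. For two nodes with $\Sigma=C=I$, it is the standard Cauchy law of $Q_{12}$.

**Theorem 3.** *For $\kappa\ge1$ and $\alpha>0$ there are constants $c,K>0$ with the following property. Suppose that:*

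- *$C$ and $\Sigma_1$ have eigenvalues in $[1/\kappa,\kappa]$;*
- *$\Delta\neq0$ has zero diagonal, $s=\|\Delta\|_0\le cp/\log p$, and $\|\Delta\|\le1/(2\kappa^3)$;*
- *$\Sigma_1$ is $(Ks,\alpha)$-dense.*

*Draw $A_1\sim\pi_{\Sigma_1}$. Then $A_2=A_1+\Delta$ is stable, and the following hold.*

*(a) With probability at least $1-K(1+\|\Delta\|_F^2)/p$, the pair $(A_1,A_2)$ is the unique solution of (5). On the same event, whenever $R\ge\max_g\|A_g\|$ and $\varepsilon\ge\max_g\|\hat\Sigma_g-\Sigma_g\|$, every solution $(\hat A_1,\hat A_2)$ of (6) satisfies*
$$\|\hat A_2-\hat A_1-\Delta\|_1\le K\sqrt s\,pR\varepsilon,\qquad\|\hat A_g-A_g\|_F\le K\sqrt s\,pR\varepsilon/\gamma.$$

*(b) With probability at least $1-K(1+\|\Delta\|_F^2)/\log p$,*
$$\max_g\|A_g\|\le Kp^6\qquad\text{and}\qquad\gamma\ge cp^{-6}\|\Delta\|_F.$$

Since $\|\Delta\|_F^2\le s$, the probability in (a) always tends to one. For $n_2\ge p$ we may take $\varepsilon=O(\sqrt{p/n_2})$, with probability $1-O(e^{-p})$ over the samples [23]. So if $\|\Delta\|_F$ is bounded, then with probability tending to one the two errors in (a) are
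$$O\big(p^8/\sqrt{n_2}\big)\qquad\text{and}\qquad O\big(p^{14}/(\|\Delta\|_F\sqrt{n_2})\big).$$
We have not optimized these exponents.

The eigengap $\gamma$ enters only the bound for the individual networks, and there it is unavoidable.

**Proposition 1.** *Let $C,\Sigma_1,\Sigma_2$ have eigenvalues in $[1/\kappa,\kappa]$, and let $\Delta$ have rank $r\ge1$. Then*
$$\gamma\le2\kappa^2\exp\Big(-\frac{\lfloor(p-2)/(2r)\rfloor}{\kappa^3\|A_1\|}\Big).$$
*If $3\kappa^4\gamma\sqrt{n_2}\le1$, there is a second stable pair with the same $\Delta$ and $\Sigma_1$ such that every estimator of the baseline, under one of the two pairs, has operator norm error at least $1/(2\kappa)$ with probability at least $1/3$.*

For fixed $\kappa$, learning the baseline from polynomially many samples therefore requires $r\|A_1\|\gtrsim p/\log p$. Any distribution for which Theorem 3(b) holds with one changed edge must favor networks of large norm, whose oscillations are fast relative to their damping.

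### 3.3 Directed Difference Discovery with Significance

Put $P_1=V^TA_1U$ and $P_2=\Lambda^{-1/2}V^TA_2U\Lambda^{1/2}$. The empirical version of (4) has asymptotic noise covariance
$$\Gamma=\sum_{g=1}^2\frac1{n_g}\Big(\operatorname{diag}(P_gP_g^T)+P_g\circ P_g^T\Big), \tag{8}$$
where $\circ$ is the entrywise product and $\operatorname{diag}$ keeps the diagonal. Write $\Phi_S$ for the matrix of $\Phi$ on $\mathbb R^S$.

**Algorithm 1: Directed difference selection**

1. Compute $\hat V,\hat\Lambda,\hat y,\hat\Phi$ from $\hat\Sigma_1,\hat\Sigma_2$.
2. Find a smallest set $\hat S$ with $\operatorname{dist}(\hat y,\operatorname{range}\hat\Phi_{\hat S})\le n_2^{-1/4}$.
3. Fit $\Delta$ on $\hat S$ by least squares. Estimate $A_1$ by (3), add the fit to estimate $A_2$, and compute $\hat\Gamma$ from (8).
4. Return $\hat\Omega=(\hat\Phi_{\hat S}^T\hat\Gamma^{-1}\hat\Phi_{\hat S})^{-1}$ and $\hat\Delta_{\hat S}=\hat\Omega\,\hat\Phi_{\hat S}^T\hat\Gamma^{-1}\hat y$.

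**Proposition 2.** *Fix $p$, $C$, a difference $\Delta$ with support $S$ and $1\le|S|\le p-2$, and a generic $A_1$ with $A_1,A_2$ stable. As $n_1\ge n_2\to\infty$, we have $\mathbb P(\hat S=S)\to1$ and*
$$\hat\Omega^{-1/2}(\hat\Delta_S-\Delta_S)\Rightarrow N(0,I).$$

Thus $\hat\Delta_e\pm1.96\,\hat\Omega_{ee}^{1/2}$ is an asymptotic 95% interval for a changed connection $e$. The guarantee is pointwise in the parameters, and step 2 is an exhaustive search.

## 4 An Example

Let $p=3$ and $C=I$, with
$$V=\begin{pmatrix}1&1&1\\1&2&3\\1&3&6\end{pmatrix},\quad U=\begin{pmatrix}3&-3&1\\-3&5&-2\\1&-2&1\end{pmatrix},\quad\Lambda=\operatorname{diag}\Big(2,\frac{28}{33},\frac{46}{45}\Big).$$
The covariances $\Sigma_1=UU^T$ and $\Sigma_2=U\Lambda U^T$ give $y=\frac12(-3,5,-2)$. The off-diagonal columns of $\Phi$ are as follows.

| Entry | Column | Entry | Column |
|---|---|---|---|
| $(1,2)$ | $(-3,5,-2)$ | $(2,1)$ | $(3,-6,3)$ |
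| $(1,3)$ | $(1,-2,1)$ | $(3,1)$ | $(3,-9,6)$ |
| $(2,3)$ | $(1,-4,3)$ | $(3,2)$ | $(-3,15,-12)$ |

The columns for diagonal entries sum to one, while $y$ sums to zero. The only explanation with a single change therefore has $\Delta_{12}=1/2$. The reversed edge is excluded, and (3) gives all nine entries of $A_1$.

## 5 Conclusions

In the Lyapunov model with known noise, a dense baseline does not prevent the comparison of two populations. For a generic baseline, between $1$ and $p-2$ changes can be located and oriented, and they identify both networks.

The results have limits. They assume linear dynamics, full observation and independent samples. The polynomial guarantees are proved only under (7), and their exponents are too large to guide an imaging study. A natural next question is how many samples the difference alone requires for networks of bounded norm, since Proposition 1 concerns only the baseline.

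## A Analysis of Identifiability

For any invertible $V$, let $\Phi_VE$ be the diagonal of $V^TEV^{-T}$. This map is rational in $V$ and is unchanged when the columns of $V$ are rescaled.

**Lemma 2.** *If $\mathcal E$ is a space of $p\times p$ matrices with $\dim\mathcal E\le p-1$, then $\Phi_V$ is injective on $\mathcal E$ for generic $V$.*

*Proof.* Let $r$ be the maximal rank of $\Phi_V|_{\mathcal E}$, and suppose that $r<\dim\mathcal E$. Then $r\le p-2$. Some $r$ rows are generically independent. Permuting the columns of $V$ permutes the rows, so we can fix $V$ at which every $r$ rows are independent.

Take $0\ne E\in\mathcal E$ in the kernel and $z$ in the left kernel. Along $V(\tau)=V(I+\tau X)^T$ the rank is constant for small $\tau$, so $E$ extends to a smooth family $E(\tau)$ of kernel vectors. Differentiating $z^T\Phi_{V(\tau)}E(\tau)=0$ at zero gives
$$\operatorname{tr}\big(\operatorname{diag}(z)(X\tilde E-\tilde EX)\big)=0\quad\text{for all }X,\qquad\tilde E=V^TEV^{-T}.$$
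Hence $(z_k-z_l)\tilde E_{kl}=0$ for all $k,l$.

Given $k\ne l$, choose $r$ rows other than $k$ and $l$. Row $k$ is a combination of them, so some $z$ in the left kernel has $z_k=1$ and $z_l=0$. Thus $\tilde E$ is diagonal. Its diagonal is $\Phi_VE=0$, so $E=0$, a contradiction. ∎

**Proof of Theorem 1.** Fix a space $\mathcal E$ of dimension at most $p-1$, and define on $\mathbb R^{p\times p}\times\mathcal E$ the linear map
$$T(B,E)=\big(L_B(\Sigma_1),\,L_{B+E}(\Sigma_2)\big).$$
If $\lambda_k=\lambda_l$, its kernel contains $\tilde B=e_ke_l^T-e_le_k^T$ with $E=0$. Together with Lemma 1, this shows that $T$ is injective exactly when $\gamma>0$ and $\Phi$ is injective on $\mathcal E$. The minors of $T$ are rational in $A_1$. To prove generic injectivity, it suffices to find one baseline where it holds.

Choose $V$ such that $\Phi_V$ is injective on $\mathcal E$ and every coordinate of $\Phi_V\Delta$ is nonzero. The second condition is generic by Lemma 2 applied to $\mathbb R\Delta$ and by permutation symmetry. Set
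$$\lambda_k=\frac{v_k^TCv_k}{v_k^TCv_k+(\Phi_V\Delta)_k}.$$
Rescale the columns of $V$ so that these numbers are positive and distinct. The matrices $\Sigma_1=UU^T$ and $\Sigma_2=U\Lambda U^T$ satisfy (4). Lemma 1 gives $A_1$ with $L_{A_1}(\Sigma_1)=L_{A_1+\Delta}(\Sigma_2)=2C$. Both networks are then stable, and $T$ is injective at this baseline.

(a) Apply this to the finitely many spaces $\mathcal E=\mathbb R^{S'}+\mathbb R\Delta$ with $|S'|\le p-2$. An explanation with difference $\Delta'\in\mathbb R^{S'}$ gives $T(A_1'-A_1,\Delta'-\Delta)=0$, so it is the true pair.

(b) Apply it to the spaces $\mathcal E=\mathbb R^{S'}$. Since $\sum_k(\Phi E)_k=\operatorname{tr}E$, the map $\Phi$ is a bijection from $\mathbb R^{S'}$ onto the vectors with sum zero. The vector $y=\Phi\Delta$ has sum zero, and $y\ne0$ because $\gamma>0$. Lemma 1 supplies the explanation.

(c) At the baselines constructed above,
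$$(\Sigma_2^{-1}-\Sigma_1^{-1})_{ij}=\sum_k(\Phi_V\Delta)_k\frac{V_{ik}V_{jk}}{v_k^TCv_k}.$$
Multiply by $\det V$ and regard the result as a function of $v_1$. The terms with $k\ge2$ are polynomials. The first term is a product of three nonzero linear forms divided by $v_1^TCv_1$, which is irreducible over $\mathbb R$. So the sum is not identically zero. Each entry of $\Sigma_2^{-1}-\Sigma_1^{-1}$ is therefore a nonzero rational function of $A_1$. ∎

**Proof of Theorem 2.** Subtracting the Lyapunov equations removes the noise. Every alternative, with $B=A_1'$ and $E_g=A_g'-A_1'$, lies in the kernel of
$$T(B,E_2,E_3)=\big(L_B(\Sigma_g-\Sigma_1)+L_{E_g}(\Sigma_g)\big)_{g=2,3}.$$
There are $p^2+p$ equations. If $|S_2|+|S_3|\ge p+2$, the kernel on the true supports has dimension at least two. Kernel elements near the truth have $C'=L_B(\Sigma_1)/2\succ0$, which proves the last claim.

For the main claim, fix supports with $|S_2'|+|S_3'|\le p-2$. Restrict $(E_2,E_3)$ to
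$$\mathcal E=\big(\mathbb R^{S_2'}\times\mathbb R^{S_3'}\big)+\mathbb R(\Delta_2,\Delta_3),\qquad\dim\mathcal E\le p-1.$$
We must show that $\ker T$ is one-dimensional. The minors of $T$ are rational in $(A_1,C)$. By Fubini's theorem, it suffices to find, for almost every $(\Delta_2,\Delta_3)$, one $(A_1,C)$ with this property. For this purpose $C$ need only be symmetric.

*Step 1: choice of $\Sigma$.* Put $H_g=L_{\Delta_g}(\Sigma)/2$ and $h_g(v)=v^TH_gv$. If $\Delta_g=e_{i_g}e_{j_g}^T$ for the two positions in the hypothesis, then $h_g(v)=v_{i_g}(\Sigma v)_{j_g}$. These two forms are coprime for generic $\Sigma$. Coprimality is a Zariski-open condition. So for almost every $(\Delta_2,\Delta_3)$, the forms $h_2,h_3$ are coprime for generic $\Sigma$. Fix such differences.

If $\Sigma=UU^T$, then $v_k^TE\Sigma v_k=(\Phi_VE)_k$. By Lemma 2, for generic $\Sigma$ the map $E\mapsto L_E(\Sigma)$ is injective on both projections of $\mathcal E$. Fix $\Sigma$ with these properties.

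*Step 2: choice of $V$.* For $E\in\mathcal E$, define the quartic
$$q_E(v)=(v^TE_2\Sigma v)\,h_3(v)-(v^TE_3\Sigma v)\,h_2(v).$$
These quartics form a space of dimension less than $p$. So for generic $V$, only the zero quartic vanishes at all of $v_1,\dots,v_p$. Also, $\mu=h_3/h_2$ is nonconstant, so the values $\mu_k=\mu(v_k)$ are generically defined and distinct. Let $M=\operatorname{diag}(\mu_k)$ and
$$N_{kk}=-h_2(v_k),\qquad N_{kl}=\frac{2v_k^T(\mu_kH_2-H_3)v_l}{\mu_l-\mu_k}.$$
Then
$$N+N^T=-2V^TH_2V,\qquad NM+MN^T=-2V^TH_3V. \tag{9}$$

We claim that the leading principal minors $d_m$ of $N$ are generically nonzero. This is clear for $d_0=1$ and $d_1$.

For $m\ge2$, choose $x$ with $h_2(x)\ne0$ and $\nabla\mu(x)\ne0$, and put $F=\mu(x)H_2-H_3$. Then $x^TFx=0$ and $Fx\ne0$. The set
$$\{x':x'^TFx'=0,\ x^TFx'\ne0\}$$
is a smooth hypersurface. It is nonempty, since it contains $z-\frac{z^TFz}{2x^TFz}x$ whenever $x^TFz\ne0$. By coprimality, $h_2$ does not vanish on all of it. It therefore contains a point $x'$ with $\mu(x')=\mu(x)$.

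Take $v_1,\dots,v_{m-2}$ generic, set $v_{m-1}=x$, and let $v_m\to x'$ through points with $\mu_m\ne\mu_{m-1}$. In the leading $m\times m$ block, only $N_{m-1,m}$ and $N_{m,m-1}$ diverge, and
$$(\mu_m-\mu_{m-1})^2d_m\to4(x^TFx')^2d_{m-2}.$$
The claim follows by induction. Fix an invertible $V$ with all these properties.

*Step 3: the baseline.* The Fisher–Fuller theorem [24] states that if a real matrix $N$ has nonzero leading principal minors, then $ND$ has positive eigenvalues for some real diagonal $D$. Put
$$A=UNDV^T,\qquad C=L_A(\Sigma)/2,\qquad Y_2=UD^{-1}U^T,\qquad Y_3=UD^{-1}MU^T.$$
Then $A$ is stable, and (9) gives $L_A(Y_g)=-L_{\Delta_g}(\Sigma)$. For baseline $A/\tau$ and noise $C/\tau$, the three Lyapunov solutions are therefore $\Sigma_1=\Sigma$ and $\Sigma_g=\Sigma+\tau Y_g+O(\tau^2)$. As $\tau\downarrow0$,
$$T(B/\tau,E)\to T_0(B,E):=\big(L_B(Y_g)+L_{E_g}(\Sigma)\big)_{g=2,3}.$$

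Suppose $T_0(B,E)=0$. Since $Y_3v_k=\mu_kY_2v_k$, evaluating both components at $v_k$ gives $q_E(v_k)=0$ for all $k$. Hence $q_E=0$. By coprimality, $v^TE_g\Sigma v=t\,h_g(v)$ for one scalar $t$, and Step 1 gives $E_g=t\Delta_g$.

It follows that $L_{B-tA}(Y_g)=0$ for both $g$. The matrix $V^T(B-tA)UD^{-1}$ is thus antisymmetric and commutes with $M$, so it is zero. Therefore $\ker T_0$ is one-dimensional, and so is $\ker T$ for small $\tau$.

Finally, $C'=tC\succ0$ forces $t>0$. ∎

## B Analysis of the Fused Program

Here $c,K$ denote positive constants depending only on $\kappa,\alpha$, which may change from line to line. By enlarging $K$ we may assume that $p$ is large. We whiten by $\Sigma=\Sigma_1$:
$$C_0=\Sigma^{-1/2}C\Sigma^{-1/2},\qquad N=\Sigma^{-1/2}\Delta\Sigma^{1/2},\qquad H(E)=\tfrac12\Sigma^{-1/2}L_E(\Sigma)\Sigma^{-1/2}.$$
Put $H=H(\Delta)=(N+N^T)/2$ and $G=C_0+H$.

The eigenvalues of $C_0$ lie in $[\kappa^{-2},\kappa^2]$, and $\|H\|\le\kappa^{-2}/2$. Hence $\frac12C_0\preceq G\preceq\frac32C_0$. The whitened networks $\Sigma^{-1/2}A_g\Sigma^{1/2}$ have symmetric parts $C_0$ and $G$, so both are stable.

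Write $\Sigma^{-1/2}\Sigma_2\Sigma^{-1/2}=O\Lambda O^T$, where $O$ is orthogonal with columns $o_k$. Then $V=\Sigma^{-1/2}O$ and
$$(\Phi E)_k=o_k^TH(E)\,o_k.$$

Suppose $E$ has zero diagonal and at most $m$ nonzero entries. Then $H(E)$ is traceless, and $E$ is supported on some $T\times T$ with $|T|\le2m$. The $(T^c,T)$ block of $L_E(\Sigma)$ is $\Sigma_{T^c,T}E_{TT}^T$. So if $\Sigma$ is $(2m,\alpha)$-dense,
$$\frac\alpha{2\kappa}\|E\|_F\le\|H(E)\|_F\le\kappa\|E\|_F. \tag{10}$$
In particular $H$ is nonzero and traceless, so $G$ is not proportional to $C_0$.

The plan is to show that $O$ is close in law to a uniformly random orthogonal matrix. Below, $\mathbb P$ and $\mathbb E$ without subscripts refer to Haar measure. A function or event is *invariant* if it is unchanged by permutations and sign changes of the columns of $O$.

**Lemma 3 (Change of variables).** *Let $G,C_0\succ0$ be any two matrices that are not proportional. For antisymmetric $Q$, let $M(Q)$ solve $L_{G+Q}(M)=2C_0$. For almost every $Q$, the matrix $M(Q)$ has simple spectrum. If $O(Q)$ is its matrix of eigenvectors, then for every invariant $f\ge0$,*
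$$\int\frac{f(O(Q))}{\det L_{G+Q}}\,dQ=c_p\,\mathbb E\Big[\frac{f(O)}{\prod_ko_k^TGo_k}\Big], \tag{11}$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Let a tilde denote conjugation into the basis $O$. The matrix $M=O\Lambda O^T$, with distinct $\lambda_k$, solves the equation exactly when
$$\lambda_k=\frac{\tilde C_{0,kk}}{\tilde G_{kk}},\qquad\tilde Q_{kl}=\frac{2\tilde C_{0,kl}-(\lambda_k+\lambda_l)\tilde G_{kl}}{\lambda_l-\lambda_k}. \tag{12}$$
This defines a smooth map $O\mapsto Q$ wherever the $\lambda_k$ are distinct.

The quotient $x^TC_0x/x^TGx$ is nonconstant, and any two vectors have a common orthogonal vector. So the quotient differs on some orthogonal pair. By analyticity and sign symmetry, the $\lambda_k$ are distinct for almost every $O$.

The image of the map is the set of $Q$ for which $M(Q)$ has simple spectrum. It has full measure, since the discriminant of $M(Q)$ is a nonzero rational function. Each point of the image has $2^pp!$ preimages.

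To compute the Jacobian, write $dO=O\,\Xi$ with $\Xi$ antisymmetric. Let $J(\Xi)=\Xi\Lambda-\Lambda\Xi$. This is an isomorphism from antisymmetric matrices to symmetric matrices with zero diagonal. With $L=L_{\tilde G+\tilde Q}$, differentiating the Lyapunov equation gives
$$J(O^TdQ\,O)=-L(d\Lambda+J\Xi).$$
Split symmetric matrices into diagonal ($d$) and off-diagonal ($o$) parts, and eliminate $d\Lambda$:
$$J(O^TdQ\,O)=-(L_{oo}-L_{od}L_{dd}^{-1}L_{do})\,J\Xi.$$
The two factors $J$ cancel in the determinant. The block $L_{dd}$ is diagonal with entries $2\tilde G_{kk}$. By the Schur complement formula, the absolute Jacobian is $\det L/\prod_k2\tilde G_{kk}$. This gives (11). ∎

We use two published inequalities.

- If $F$ is $\ell$-Lipschitz on $SO(p)$ for the Frobenius norm, then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cpt^2/\ell^2}$ with universal $c$ [25, Theorem 5.17]. Our functions are unchanged by column signs, so this applies on $O(p)$.
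- If $q$ is a nonzero quadratic polynomial in a standard Gaussian vector, then $|q|\le x\|q\|_{L^2}$ has probability at most $K\sqrt x$, with universal $K$ [26].

For symmetric $Y$, put $f_Y(O)=\sum_k|o_k^TYo_k|$.

**Lemma 4 (Uniformly random bases).**

*(i) If $Y$ is traceless and $\|Y\|_F=1$, then $f_Y$ is 2-Lipschitz and $0.36\le\mathbb Ef_Y\le\sqrt2$.*

*(ii) If $m\le cp/\log p$, then with Haar probability at least $1-Ke^{-cp}$, every $E$ with zero diagonal and $\|E\|_0\le m$ satisfies*
$$\tfrac18\|H(E)\|_F\le f_{H(E)}(O)\le2\|H(E)\|_F.$$

*(iii) With Haar probability at least $1-Kp^{-1/2}$, the $\lambda_k$ in (12) are separated by at least $cp^{-6}\|H\|_F$.*

*Proof.* (i) We have $|o^TYo-o'^TYo'|\le\|o-o'\|(\|Yo\|+\|Yo'\|)$. Summing over columns and applying Cauchy–Schwarz gives the Lipschitz bound.

For a standard Gaussian vector $\xi$, we have $\mathbb Ef_Y=\mathbb E|\xi^TY\xi|$. This quadratic form has second moment $2$ and fourth moment $12+48\operatorname{tr}Y^4\le60$. By Hölder's inequality, its absolute mean lies between $2^{3/2}/\sqrt{60}$ and $\sqrt2$.

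(ii) For each off-diagonal support $S$ of size $m$, take a $\frac1{10}$-net of the unit sphere of $H(\mathbb R^S)$. The nets have at most $(21p^2)^m$ points in total. By (i) and concentration, $0.3\le f_Y\le1.5$ at all of them with the stated probability. Since $Y\mapsto f_Y$ is a seminorm, on each sphere it is at most $1.5/0.9=5/3$ and at least $0.3-1/6>1/8$.

(iii) Put $\mu(x)=x^THx/x^TC_0x$. Then $|\mu|\le\frac12$ and $\lambda_k=1/(1+\mu(o_k))$. With $Y=H-\mu(o_2)C_0$, we get
$$|\lambda_1-\lambda_2|\ge c\,|o_1^TYo_1|.$$
Since $\operatorname{tr}H=0$, we have $|\mu(o_2)|\operatorname{tr}C_0=|\operatorname{tr}Y|\le\sqrt p\,\|Y\|_F$. It follows that $\|H\|_F\le(1+\kappa^4)\|Y\|_F$.

Let $Y_1,Y_2$ be a fixed Frobenius-orthonormal basis of $\operatorname{span}\{H,C_0\}$. Each $\|Y_io_2\|$ is 1-Lipschitz with second moment $1/p$. So both are at most $1/8$, except with probability $Ke^{-cp}$. In that case $\|Yo_2\|\le\|Y\|_F/4$, and the projection $\Pi=I-o_2o_2^T$ satisfies $\|\Pi Y\Pi\|_F\ge\|Y\|_F/2$.

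Given $o_2$, the vector $o_1$ has the law of $\Pi\xi/\|\Pi\xi\|$. Apply the Carbery–Wright inequality to $\xi^T\Pi Y\Pi\xi$ with $x=p^{-5}$, and use that $\|\xi\|^2\le2p$ except with probability $e^{-cp}$. This gives $|\lambda_1-\lambda_2|\ge cp^{-6}\|H\|_F$, except with probability $Kp^{-5/2}$. A union bound over pairs finishes the proof. ∎

Lemma 3 weights the baseline by $1/\det L_{A_2}$, which depends on $\Delta$. The next lemma passes to $\pi=\pi_{\Sigma_1}$, which does not.

**Lemma 5 (Transfer).** *If an invariant event $\mathcal B$ has Haar probability at most $\eta<1$, then*
$$\pi(O\in\mathcal B)\le\frac{K(1+\|\Delta\|_F^2)}{\log(1/\eta)}.$$

*Proof.* For $Y\succ0$, define
$$Z(Y)=\mathbb E\prod_k(o_k^TYo_k)^{-1},\qquad w_Y(O)=Z(Y)^{-1}\prod_k(o_k^TYo_k)^{-1}.$$
For $Y\in\{C_0,G\}$, the function $F=-\sum_k\log(o_k^TYo_k)$ is $K\sqrt p$-Lipschitz. Jensen's inequality and concentration give
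$$\mathbb Ew_Y^2\le\mathbb Ee^{2(F-\mathbb EF)}\le K. \tag{13}$$

Let $\nu$ be the probability measure on $\mathcal A(\Sigma)$ with density proportional to $1/\det L_{A_1+\Delta}$. By Lemma 3 and (13),
$$\nu(O\in\mathcal B)=\mathbb E[w_G1_{\mathcal B}]\le K\sqrt\eta.$$
The data processing inequality for relative entropy gives
$$\pi(O\in\mathcal B)\,\log\frac1{\nu(O\in\mathcal B)}\le\mathrm{KL}(\pi\|\nu)+\log2.$$
The lemma is trivial when $\eta$ exceeds a small constant. It therefore suffices to prove that $\mathrm{KL}(\pi\|\nu)\le K(1+\|\Delta\|_F^2)$.

Write the whitened baseline as $C_0+Q$, and put $L=L_{C_0+Q}$ and $X=L^{-1}L_N$. These operators act on symmetric matrices with the Frobenius inner product, for which $L_B^*=L_{B^T}$. By (11) with $f=1$,
$$\mathrm{KL}(\pi\|\nu)=\mathbb E_\pi\log\det(I+X)+\log\frac{Z(G)}{Z(C_0)}.$$
Since $\log\det(I+X)=\frac12\log\det(I+X+X^*+X^*X)$, this yields
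$$\mathrm{KL}(\pi\|\nu)\le\mathbb E_\pi\operatorname{tr}X+\tfrac12\mathbb E_\pi\operatorname{tr}(X^*X)+\log\frac{Z(G)}{Z(C_0)}. \tag{14}$$

We bound these terms using one identity. Let $B$ be any matrix, with symmetric part $B_s$. Translating $Q$ in (11) gives, for small $t$,
$$\mathbb E_\pi\det(I+tL^{-1}L_B)^{-1}=Z(C_0+tB_s)/Z(C_0).$$
We have $L+L^*=2L_{C_0}\succeq4\kappa^{-2}I$, so $L^{-1}$ is bounded uniformly in $Q$. We may thus differentiate at $t=0$:
$$\mathbb E_\pi\operatorname{tr}(L^{-1}L_B)=\mathbb E\Big[w_{C_0}\sum_k\frac{o_k^TBo_k}{o_k^TC_0o_k}\Big]. \tag{15}$$

*First term of (14).* Take $B=N$. By (13), Lemma 4(i) and concentration,
$$\mathbb E_\pi\operatorname{tr}X\le K(\mathbb Ef_H^2)^{1/2}\le K\|H\|_F.$$

*Second term.* The lower bound on $L+L^*$ implies
$$(L^{-1})^*L^{-1}\preceq\tfrac{\kappa^2}4\big(L^{-1}+(L^{-1})^*\big).$$
Also $L_NL_N^*\preceq2L_{NN^T}$, because $\|N^TY+YN\|_F^2\le4\operatorname{tr}(YNN^TY)$ for symmetric $Y$. Hence
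$$\operatorname{tr}(X^*X)\le\kappa^2\operatorname{tr}(L^{-1}L_{NN^T}).$$
Identity (15) with $B=NN^T\succeq0$ now gives $\mathbb E_\pi\operatorname{tr}(X^*X)\le\kappa^4\|N\|_F^2$.

*Third term.* With $\mu$ as in Lemma 4(iii), we have $\prod_k(1+\mu(o_k))^{-1}\le e^{Kf_H}$. By Cauchy–Schwarz, (13) and concentration,
$$\log\frac{Z(G)}{Z(C_0)}\le\log\mathbb E\big[w_{C_0}e^{Kf_H}\big]\le K\big(1+\|H\|_F+\|H\|_F^2/p\big).$$

Since $\|H\|_F\le\|N\|_F\le\kappa\|\Delta\|_F$, the entropy bound follows. ∎

**Proof of Theorem 3.** (a) Put $a=\alpha/(16\kappa)$, $b=2\kappa$, $t=\lceil4b^2s/a^2\rceil$ and $m=s+t$. Choose the constants in the theorem so that (10) and Lemma 4(ii) apply to this $m$. By Lemma 5, with the stated probability,
$$a\|E\|_F\le\|\Phi E\|_1\le b\|E\|_F$$
for all $E$ with zero diagonal and $\|E\|_0\le m$. By Lemma 3, $\gamma>0$ almost surely.

The true pair is feasible for (6). Let $E=\hat A_2-\hat A_1-\Delta$, and let $S$ be the support of $\Delta$. Optimality gives $\|E_{S^c}\|_1\le\|E_S\|_1$. Split $S^c$ into blocks $T_1,T_2,\dots$ of size $t$, in decreasing order of $|E_{ij}|$. Then
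$$a\|E_{S\cup T_1}\|_F\le\|\Phi E\|_1+b\sum_{j\ge2}\|E_{T_j}\|_F\le\|\Phi E\|_1+\frac b{\sqrt t}\|E_{S^c}\|_1\le\|\Phi E\|_1+\frac a2\|E_S\|_F.$$
Therefore
$$\|E\|_1\le2\sqrt s\,\|E_S\|_F\le\frac{4\sqrt s}a\|\Phi E\|_1.$$

Apply Lemma 1 with $B=\hat A_1-A_1$ and $F_g=L_{\hat A_g}(\Sigma_g)-2C$. The constraints give $\|F_g\|\le4R\varepsilon$, and $\lambda_k\in[2/3,2]$ by (12). Equation (2) yields $\|\Phi E\|_1\le KpR\varepsilon$, which proves the first bound. Equation (3) yields
$$\|B\|_F\le K\big(\sqrt p\,R\varepsilon+\|E\|_F\big)/\gamma,$$
which proves the second. For (5), the same argument applies with $F_g=0$ and gives $E=B=0$.

(b) Lemma 4(iii), Lemma 5 and (10) give $\gamma\ge cp^{-6}\|H\|_F\ge cp^{-6}\|\Delta\|_F$ with the stated probability. The numerator of $\tilde Q_{kl}$ in (12) equals
$$(2-\lambda_k-\lambda_l)\tilde C_{0,kl}-(\lambda_k+\lambda_l)\tilde H_{kl}.$$
Since $|1-\lambda_k|\le K|\tilde H_{kk}|$ and the rows of $\tilde C_0$ have bounded norm, this matrix has Frobenius norm at most $K\|H\|_F$. Hence $\|Q\|_F\le K\|H\|_F/\gamma\le Kp^6$. The whitened second network is $G+Q$, so $\|A_g\|\le Kp^6$ for both $g$. ∎

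## C Sample Size and Confidence Intervals

**Proof of Proposition 1.** Put
$$B=\Sigma_1^{-1/2}A_1\Sigma_1^{1/2},\qquad D=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I,\qquad\rho=\kappa\|A_1\|.$$
Then $\|B\|\le\rho$, $B+B^T\succeq2\kappa^{-2}I$ and $\|D\|\le\kappa^2$. Since $L_{A_1}(\Sigma_2-\Sigma_1)=-L_\Delta(\Sigma_2)$, the matrix $L_B(D)$ has rank at most $2r$.

Let $W=(\rho I-B)(\rho I+B)^{-1}$. From
$$\|(\rho I-B)x\|^2=\|(\rho I+B)x\|^2-4\rho\,x^TBx$$
and $\|(\rho I+B)x\|\le2\rho\|x\|$, we get $\|W\|^2\le1-1/(\kappa^2\rho)$. Moreover,
$$D-WDW^T=2\rho(\rho I+B)^{-1}L_B(D)(\rho I+B)^{-T}.$$
By telescoping, $D-W^jD(W^j)^T$ has rank at most $2rj$. Take $j=\lfloor(p-2)/(2r)\rfloor$. Then two of the eigenvalues $\lambda_k-1$ of $D$ have modulus at most $\kappa^2e^{-j/(\kappa^2\rho)}$. This bounds $\gamma$.

For the second claim, let $|\lambda_k-\lambda_l|=\gamma$, and note that $\gamma\le1/(3\kappa^4)$. Put
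$$B_0=U(e_ke_l^T-e_le_k^T)V^T,\qquad A_g'=A_g+B_0.$$
Then $\|B_0\|\ge1/\kappa$, $L_{B_0}(\Sigma_1)=0$ and $\|L_{B_0}(\Sigma_2)\|_F\le\sqrt2\,\kappa\gamma$. So $A_1'$ is stable with covariance $\Sigma_1$. Also $L_{A_2'}(\Sigma_2)\succeq\kappa^{-1}I$, so $A_2'$ is stable, with some covariance $\Sigma_2'$.

Let $B'=\Sigma_2^{-1/2}A_2'\Sigma_2^{1/2}$ and $D'=\Sigma_2^{-1/2}\Sigma_2'\Sigma_2^{-1/2}-I$. Then
$$B'+B'^T\succeq\kappa^{-2}I,\qquad L_{B'}(D')=-\Sigma_2^{-1/2}L_{B_0}(\Sigma_2)\Sigma_2^{-1/2}.$$
Taking the inner product with $D'$ gives $\|D'\|_F\le\sqrt2\,\kappa^4\gamma<\frac12$.

The relative entropy between the two sample laws is thus at most $n_2\|D'\|_F^2/2\le1/9$. By Pinsker's inequality, their total variation distance is below $1/3$. The two baselines are at least $1/\kappa$ apart, so Le Cam's two-point argument gives the claim. ∎

**Proof of Proposition 2.** By the proof of Theorem 1(a), $\gamma>0$ and $\Phi$ is injective on $\mathbb R^{S'}+\mathbb R\Delta$ whenever $|S'|\le p-2$. After ordering the eigenvalues and fixing signs, $\hat V,\hat\Lambda,\hat y,\hat\Phi$ are smooth functions of the sample covariances near the truth. Their errors are $O_P(n_2^{-1/2})$.

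Hence $S$ passes the test in step 2 with probability tending to one. Any other $S'$ with $|S'|\le|S|$ has $\Phi_{S'}$ of full column rank and $y\notin\operatorname{range}\Phi_{S'}$. Its distance in step 2 converges to a positive number. So $\mathbb P(\hat S=S)\to1$, and the estimates of $A_1,A_2$ in step 3 are consistent.

Since $v^TCv=v^TA_g\Sigma_gv$ for every $v$, we have exactly
$$(\hat y-\hat\Phi\Delta)_k=\hat v_k^TA_1(\hat\Sigma_1-\Sigma_1)\hat v_k-\hat\lambda_k^{-1}\hat v_k^TA_2(\hat\Sigma_2-\Sigma_2)\hat v_k.$$
Replacing $\hat v_k,\hat\lambda_k$ by their limits costs $O_P(1/n_2)$. What remains is $(P_1Z_1)_{kk}-(P_2Z_2)_{kk}$, where $I+Z_g$ is the empirical second moment matrix of $n_g$ standard Gaussian vectors. The two matrices $Z_g$ are independent, and
$$\operatorname{Cov}(Z_{g,ab},Z_{g,cd})=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/n_g.$$
The leading term therefore has covariance (8).

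For $X=\operatorname{diag}(x)$,
$$x^T\big(\operatorname{diag}(P_gP_g^T)+P_g\circ P_g^T\big)x=\tfrac12\|XP_g+P_g^TX\|_F^2\ge2\sum_kx_k^2(P_g)_{kk}^2.$$
The diagonal entries $(P_1)_{kk}=v_k^TCv_k$ and $(P_2)_{kk}=v_k^TCv_k/\lambda_k$ are positive. So $n_2\Gamma$ stays in a compact set of positive definite matrices, and $n_2(\hat\Gamma-\Gamma)\to0$ in probability. The central limit theorem gives $\Gamma^{-1/2}(\hat y-\hat\Phi\Delta)\Rightarrow N(0,I)$. On the event $\hat S=S$,
$$\hat\Delta_S-\Delta_S=\hat\Omega\,\hat\Phi_S^T\hat\Gamma^{-1}(\hat y-\hat\Phi\Delta),$$
and Slutsky's lemma completes the proof. ∎
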